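# Orthogonal Nonnegative Matrix Tri-Factorization Is Universal and ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bi-orthogonal nonnegative factorization $X\approx FSG^T$ is commonly motivated by its uniqueness and its relation to K-means clustering. We determine the limits of both properties for exact minimizers of the squared error. Our examples are square 0/1 matrices with equally many row and column clusters, and this number grows with the instance. We show that every nonempty compact real algebraic set defined over the integers is homeomorphic to the set of optimal approximations of some such matrix. Deciding whether a given error can be attained is complete for the existential theory of the reals, ∃ℝ. Finding only the row clusters of an optimal solution is already ∃ℝ-hard. Hence, unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$, no polynomial-time algorithm finds these clusters, even with an exact solver for kernel K-means on rational kernels.

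**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]; I.5.3 [Pattern Recognition]: Clustering

**General Terms:** Theory

**Keywords:** tri-factorization, co-clustering, universality, existential theory of the reals

## 1. INTRODUCTION

Nonnegative matrix factorization (NMF) [10] is widely used for clustering. To cluster the rows and columns of a matrix $X\ge0$ together, Ding, Li, Peng and Park [6] proposed

$$\min_{F,S,G\ge0}\|X-FSG^T\|^2,\quad s.t.\ F^TF=I_k,\ G^TG=I_\ell. \tag{1}$$

They give two arguments for orthogonality. It removes the freedom to transform the factors of a given product, apart from permutations [6, Proposition 1]. It also links the model to K-means: when one of $F,G$ is fixed, the other solves a problem of kernel K-means type [6, Theorem 4].

We ask whether these statements extend to Eq.(1) as a whole. Is the minimizer essentially unique, at least once the clusters are known? Can the optimal clusters be found by some efficient sequence of K-means computations?

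The first answer is no, and the second is no unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$. Here ∃ℝ is the class of problems that reduce in polynomial time to the solvability of polynomial equations over the reals. It lies between NP and PSPACE and is not known to lie in $\mathrm P^{\mathrm{NP}}$ [16]. K-means and co-clustering with indicator factors are NP-hard [2, 3], but their decision versions belong to NP. We know of no earlier hardness result for Eq.(1) that goes beyond NP.

Ordinary NMF is universal and ∃ℝ-complete by a theorem of Shitov [17] on factorizations with zero error. That route is closed here. Eq.(1) has zero error exactly when the nonzero rows of $X$ lie on at most $k$ rays and the nonzero columns on at most $\ell$ rays, which is easy to test. We therefore have to identify the exact minimizers of an inexact fit, over all clusterings.

In §2 we state a theorem by which Eq.(1) simulates quadratic equations. Its consequences for uniqueness are derived in §3 and those for clustering in §4. The construction occupies §5 and §6, and the longer proofs are in §7 and §8. Related results are discussed in §9, and §10 is a summary.

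We use the following notation. $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. The columns of a feasible $F$ have disjoint supports, called *clusters*, and their nonzero entries are called *weights*. We call $P=FF^T$ a *cluster projector*. It determines $F$ up to column order. Its entry $P_{ii'}$ equals $\sqrt{P_{ii}P_{i'i'}}$ if $i,i'$ share a cluster, and is zero otherwise. Let $Q=GG^T$. The unique best middle factor is $S=F^TXG\ge0$, so Eq.(1) minimizes

$$J(P,Q)=\|X-PXQ\|^2=\|X\|^2-\operatorname{Tr}(X^TPXQ). \tag{2}$$

The minimum exists by compactness. Throughout, $k=\ell$.

## 2. TRI-FACTORIZATION AND QUADRATIC EQUATIONS

Let $q_1,q_2,\dots$ be integer polynomials of degree at most two in $x_1,\dots,x_n$. The *violation* at $x$ is $\nu(x)=\max_j|q_j(x)|$. For an integer $B$, we call the polynomials a *bounded system of size $B$* if:

- $n$, the number of polynomials and the absolute values of the coefficients are at most $B$;
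- $q_1=(x_1-2)(x_1-3)$;
- every $x\ge0$ with $\nu(x)\le1/B$ lies in $[1,B]^n$.

Put $\Omega=\{x\in[1,B]^n: x_1\in\{2,3\}\}$. The variable $x_1$ is a switch that will be visible in the clustering.

**Theorem 1.** There is an absolute constant $C$ with the following property. From a bounded system of size $B$ one can compute, deterministically in time $B^{O(1)}$, a square 0/1 matrix $X$, two marked rows, and integers $k,J_0$. There is a continuous family $P(x)$, $x\in\Omega$, of rank-$k$ cluster projectors such that:

(a) The diagonal entries of $P(x)$ are at least $B^{-C}$. Its clusters depend only on $x_1$, and the marked rows share a cluster exactly when $x_1=3$. Each $x_i$ is the squared ratio of the weights of two fixed rows in one cluster. It is also the ratio of two fixed entries of $P(x)XP(x)$.

(b) $J(P(x),P(x))\le J_0+B^C\nu(x)^2$.

(c) Every feasible pair has $J(P,Q)\ge J_0$. If $J(P,Q)\le J_0+\varepsilon$ with $0\le\varepsilon\le B^{-C}$, then some $x\in\Omega$ satisfies

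$$\max\{\nu(x),\ \|P-P(x)\|,\ \|Q-P(x)\|\}\le B^C\sqrt\varepsilon .$$

The proof is given in §5–§8. Taking $\varepsilon=0$ shows that $\min J=J_0$ exactly when the system has a nonnegative solution. In that case the optimal pairs are precisely $(P(x),P(x))$, where $x$ ranges over these solutions.

## 3. NON-UNIQUENESS OF BI-ORTHOGONAL NMF

In the uni-orthogonal model $X\approx FG^T$, $G^TG=I$, the optimal weights of a cluster form a positive leading singular vector of a submatrix. The optimal $G$ with given clusters therefore form a contractible set. With the middle factor, the situation is very different.

**Theorem 2.** Let $V$ be a nonempty compact set that is the real zero set of finitely many integer polynomials. There are a square 0/1 matrix $X$ and an integer $k$ such that the set of optimal products $FSG^T$ in Eq.(1) is homeomorphic to $V$. All optimal solutions have the same row clusters and the same column clusters.

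**Proof.** Introducing a variable for each monomial makes the equations quadratic and preserves the solution set up to homeomorphism. Translate by an integer vector so that all coordinates are at least 2 on this set. Add a new variable $x_1$ with the equations $q_1=0$ and $x_1=2$. Finally, add a slack variable and require the sum of all variables to equal a fixed integer, large enough that the slack is at least 2 on the solution set.

The set $\{x\ge0:\nu(x)\le1\}$ is now compact. So for large $B$, every $x\ge0$ with $\nu(x)\le1/B$ is within distance 1 of a solution, and the system is bounded. By Theorem 1, $x\mapsto P(x)XP(x)$ maps its compact solution set continuously onto the optimal products. Part (a) shows that the map is injective and that the clusters are constant. □

Thus the minimizers can form a sphere or a torus of any dimension. This is consistent with [6, Proposition 1], because it is the product itself that varies.

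Even a unique minimizer can behave badly.

**Proposition 1.** For each $n\ge1$ there are two instances, with 0/1 matrices of order polynomial in $n$, whose optimal solutions are unique up to the order of the clusters.

(i) In the first, the ratio of two optimal weights has algebraic degree at least $2^n$.

(ii) In the second, two optimal weights in one cluster have squared ratio $3$. A feasible solution with the same clusters has squared ratio $7/2$ there, and its error is within $\mathrm{poly}(n)\,4^{-2^n}$ of the optimum.

**Proof.** In both systems we include $q_1=0$ and $x_1=2$.

For (i), take $y_0=8$ and $y_j^2=4y_{j-1}$ for $1\le j\le n$. At nonnegative points of violation at most 1, induction gives $y_j\in[1,9]$. The only nonnegative solution has $y_n=4\cdot2^{1/2^n}$, which has degree $2^n$.

For (ii), take $\xi_j=\xi_{j-1}^2$ for $1\le j\le n$, and $\xi_n=0$, written in the variables $\xi_j+3$. At violation at most 1, backward induction gives $|\xi_j|\le2$. The only solution is $\xi=0$, while $\xi_j=2^{-2^j}$ has violation $2^{-2^n}$ and $\xi_0+3=7/2$.

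Both systems are bounded of size $O(n)$, so Theorem 1 applies. □

## 4. BI-ORTHOGONAL NMF AND K-MEANS CLUSTERING

We reduce from ETR-INV, which is ∃ℝ-complete [1, Theorem 7]. An instance consists of equations $\phi_j(y)=0$, each of the form $y_a=1$, $y_a+y_b=y_c$ or $y_ay_b=1$. It asks for a solution with all $y_i\in[1/2,2]$. Let $h$ be the total number of variables and equations.

We express the ranges by new variables $z_i$ and the equations

$$z_i^2-(2y_i-1)(2-y_i)=0. \tag{3}$$

If Eq.(3) is violated by at most 1, then $|y_i|,|z_i|\le3$.

**Theorem 3.** Given a square 0/1 matrix $X$ and integers $k,J_0$, it is ∃ℝ-complete to decide whether some feasible solution of Eq.(1) has error at most $J_0$. This remains true if the row and column clusters are prescribed.

**Proof.** Both questions are existential sentences of polynomial length in the entries of $F,S,G$.

For hardness, take the equations $\phi_j=0$ and Eq.(3), shift the variables by 4, and add $q_1=0$ and $x_1=2$. This is a bounded system of size $O(h)$. By Theorem 1, error $J_0$ is attainable exactly when the instance is solvable. It is then attained with the clusters belonging to $x_1=2$, which the construction gives explicitly. □

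In applications one often wants only the clusters, and Theorem 3 leaves open that these are easier to find than the optimal value. The next theorem closes this gap.

**Theorem 4.** From an ETR-INV instance one can compute in polynomial time a square 0/1 matrix $X$, an integer $k$ and two rows with the following property. If the instance is solvable, the two rows share a cluster in every optimal solution of Eq.(1). Otherwise they share a cluster in no optimal solution.

**Proof.** Let $L=ch$ for a large integer constant $c$. Take $q_1=0$, Eq.(3), and

$$s_j=\phi_j(y),\qquad (x_1-2)s_j=0\qquad\text{for all }j,$$

$$4\xi_0=1,\qquad \xi_i=\xi_{i-1}^2\quad(1\le i\le L),\qquad (3-x_1)\xi_L=0 .$$

At violation at most $1/4$ we have $x_1\in[1,4]$, $|s_j|\le11$ and $|\xi_i|\le1/2$. Shifting all variables except $x_1$ by 12 gives a bounded system of size $B=O(L)$. Apply Theorem 1 and use its marked rows.

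Every exact solution has $\xi_L=\delta:=4^{-2^L}>0$, and hence $x_1=3$. If the instance is solvable, exact solutions exist, and the claim follows.

Suppose the instance is unsolvable. Let $\Psi(y,z)$ be the sum of the squares of the $\phi_j$ and of the left sides of Eq.(3). It is positive everywhere. We use the following case of [9, Theorem 1]. Suppose an integer polynomial of degree at most 4 in $r\ge2$ variables has coefficients bounded by $H\ge6r$ and is positive on $[-3,3]^r$. Then its minimum there is at least $(16H4^r)^{-r8^r}$. Thus $\Psi\ge2^{-2^{O(h)}}$ on the cube, with a constant independent of $c$.

Set $x_1=2$ and $y_i=z_i=1$, and compute the $s_j$ and $\xi_i$ from their defining equations. This point has violation $\delta$. By (b), $\min J\le J_0+B^C\delta^2$. By (c), every optimal $P$ is within $B^{2C}\delta$ of some $P(x)$ with $\nu(x)\le B^{2C}\delta$.

If this $x$ had $x_1=3$, then $\Psi\le5h\,\nu(x)^2$ at a point of the cube, which is impossible for large $c$. So $x_1=2$. By (a), the diagonal entries of $P$ at the marked rows exceed $B^{-C}/2$, and the entry joining them is smaller than $B^{-C}/2$. The rows therefore lie in different clusters. □

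Kernel K-means with a rational kernel minimizes a rational, polynomial-time computable cost over partitions. It can be solved exactly in polynomial time with an NP oracle. Theorem 4 therefore gives:

**Corollary 1.** Suppose a polynomial-time algorithm, with an exact oracle for kernel K-means on rational kernels, always returns the row clusters of some optimal solution of Eq.(1) for square 0/1 inputs. Then $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$.

## 5. ENCODING EQUATIONS IN TWO CLUSTERS

We first express a bounded system by linear conditions on a cluster projector of rank two.

Let $R=12B^4$. The *main indices* are $0,1,\dots,n$, the pairs $ij$ with $1\le i\le j\le n$, and a slack index $s$. Define $w(x)$ by

$$w_0=1,\qquad w_i=x_i,\qquad w_{ij}=(1+x_i+x_j)^2,$$

and choose $w_s$ so that the entries sum to $R$. On $\Omega$, every entry is at least 1.

Each $(x_i+x_j)^2=w_{ij}-w_0-2w_i-2w_j$ is linear in $w$, and

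$$8x_ix_j=4(x_i+x_j)^2-(2x_i)^2-(2x_j)^2 .$$

So there are linear forms $\lambda_j$, with integer coefficients of magnitude $B^{O(1)}$, such that $\lambda_j(w(x))=8q_j(x)$ for all $x$.

Add two more indices, $*$ and $\circ$, and let $m$ be the total number of indices. For a symmetric $m\times m$ matrix $\rho$ with diagonal $p$, the *tests* $r(\rho)$ are the linear forms

$$p_0+p_i+p_j-\rho_{0,ij}\qquad(1\le i\le j\le n), \tag{4}$$

$$\sum_{y\text{ main}}p_y-Rp_0,\qquad 2p_*-p_0, \tag{5}$$

$$\lambda_j(p)\qquad\text{for all }j, \tag{6}$$

$$\operatorname{Tr}\rho-2p_\circ-p_1+2p_0. \tag{7}$$

For $x\in\Omega$, put $\theta=1/(R+(3-x_1)/2)$. Let $\Pi(x)$ be the cluster projector with diagonal

$$p_{\rm main}=\theta w(x),\qquad p_*=\theta/2,\qquad p_\circ=1-(x_1-2)\theta/2 \tag{8}$$

and the following two clusters. One contains the main indices and the other contains $\circ$. The index $*$ joins the first if $x_1=2$ and the second if $x_1=3$.

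The diagonal sums to 1 on each cluster, as required, and its entries are at least $1/(3R)$. All tests vanish at $\Pi(x)$, except that Eq.(6) takes the value $8\theta q_j(x)$.

**Proposition 2.** There is an absolute constant $C_0$ with the following property. Let $\Pi$ be a rank-two cluster projector with $|r(\Pi)|\le\varepsilon\le B^{-C_0}$ for all tests. Then some $x\in\Omega$ has $\nu(x)\le B^{C_0}\varepsilon$ and $\|\Pi-\Pi(x)\|\le B^{C_0}\varepsilon$.

**Proof.** Write $\approx$ for equality up to $B^{O(1)}\varepsilon$. Let $p$ be the diagonal of $\Pi$ and put $\theta=p_0$. Since $\operatorname{Tr}\Pi=2$ and $p_\circ\le1$, Eq.(5) gives $\theta\ge1/(2R)$. Set $x_i=p_i/\theta\in[0,2R]$.

By Eq.(4), $\Pi_{0,ij}\ge\theta-\varepsilon>0$. So $0$ and $ij$ share a cluster, and $p_{ij}=\Pi_{0,ij}^2/\theta\approx\theta w_{ij}(x)$. Eq.(5) then gives $p_{\rm main}\approx\theta w(x)$, and Eq.(6) gives $\nu(x)\approx0$. Hence $x\in[1,B]^n$, and $x_1\approx2$ or $x_1\approx3$. Round $x_1$ to that integer. This preserves the approximate equalities and puts $x$ in $\Omega$.

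By Eqs.(5,7), all of Eq.(8) holds approximately. Taking the trace gives $\theta\approx1/(R+(3-x_1)/2)$. In particular, all diagonal entries are positive, so every index lies in a cluster.

The other members of the cluster of $\circ$ have diagonal sum $1-p_\circ<0.6\theta$. Every main entry exceeds $0.9\theta$, so all main indices lie in the other cluster. If $x_1=2$, then $1-p_\circ<p_*$, and $*$ cannot be with $\circ$. If $x_1=3$, then $1-p_\circ>0$, and $*$ must be with $\circ$.

Thus $\Pi$ and $\Pi(x)$ have the same clusters and approximately equal diagonals. These diagonals are bounded below by $B^{-O(1)}$, so the remaining entries agree approximately as well. □

## 6. CONSTRUCTING THE MATRIX

The matrix $X$ consists of small tiles arranged in a large pattern. The tiles turn the tests into a bilinear objective.

**Proposition 3.** In time $B^{O(1)}$ one can compute an integer $\tau$ and $m\times m$ matrices $E_1,\dots,E_T$ with the following properties. Each $E_t$ is a 0/1 matrix with at most two ones, and $\mathbf e_0\mathbf e_0^T$ is among them. Define

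$$\Phi(\rho,\sigma)=\sum_t\operatorname{Tr}(E_t^T\rho E_t\sigma).$$

Let $\rho,\sigma$ be symmetric of trace 2, with $u=2-\|\rho\|^2\ge0$ and $v=2-\|\sigma\|^2\ge0$. Then $\Phi(\rho,\sigma)\le\tau-\Delta$, where

$$\Delta=u+v+\|\rho-\sigma\|^2+\sum_r r(\rho)^2+\sum_r r(\sigma)^2 \tag{9}$$

and $r$ runs over the tests. For a rank-two cluster projector, $\Phi(\Pi,\Pi)=\tau-2\sum_r r(\Pi)^2$.

**Proof.** Choose an integer $\Lambda=B^{O(1)}$ with $\sum_r r(Y)^2\le(\Lambda/2-1)\|Y\|^2$ for all symmetric $Y$. We arrange that, for some integer $c$,

$$\Phi(\rho,\sigma)=c\operatorname{Tr}\rho\operatorname{Tr}\sigma+\Lambda\operatorname{Tr}(\rho\sigma)-2\sum_r r(\rho)r(\sigma). \tag{10}$$

Three kinds of tile suffice.

1. For each unordered pair of distinct indices $y,z$, take $\Lambda$ copies of $\mathbf e_y\mathbf e_y^T+\mathbf e_z\mathbf e_z^T$, but only $\Lambda-1$ copies if the pair is $\{0,ij\}$. Each copy contributes $\rho_{yy}\sigma_{yy}+\rho_{zz}\sigma_{zz}+2\rho_{yz}\sigma_{yz}$.

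2. For each test in Eq.(4) and each $y$ in the list $0,i,j$, counted with repetition, take $(\mathbf e_0+\mathbf e_{ij})\mathbf e_y^T$ and its transpose. Apart from products of diagonal entries, these contribute $2\rho_{0,ij}\sigma_{yy}+2\rho_{yy}\sigma_{0,ij}$.

3. All terms of Eq.(10) that involve an off-diagonal entry are now matched. The remainder is $\sum_{y,z}c_{yz}\rho_{yy}\sigma_{zz}$, where each $c_{yz}-c$ is an integer of magnitude $B^{O(1)}$. Choose $c=B^{O(1)}$ so that all $c_{yz}\ge1$, and take $c_{yz}$ copies of $\mathbf e_y\mathbf e_z^T$.

With $\tau=4c+2\Lambda$, Eq.(10) becomes

$$\Phi=\tau-\frac\Lambda2\left(u+v+\|\rho-\sigma\|^2\right)+\sum_r\left[r(\rho-\sigma)^2-r(\rho)^2-r(\sigma)^2\right].$$

Both claims follow. □

The pattern has two tasks. It must make all copies of the encoding agree, and it must prevent clusters from profiting by cutting across copies. Expansion handles the first. For the second, the pattern must have no approximate symmetries.

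**Proposition 4.** Given $T$ and $\eta\in(0,1)$ with $1/\eta$ an integer, one can compute in time $(T/\eta)^{O(1)}$ integers $N,d\ge1$ and $N\times N$ 0/1 matrices $A_1,\dots,A_T$ with disjoint supports. With $A=\sum_tA_t$, they satisfy:

(A1) All row and column sums of $A_t$ equal $d$, and $\|A_t-\frac dN\mathbf 1\mathbf 1^T\|_2\le\eta d$.

(A2) Two distinct rows of $A$, or two distinct columns, have inner product at most $\eta d$.

(A3) For any permutations $\pi,\pi'$, at most $\eta Nd$ cells $(a,b)$ satisfy both $(\pi a,\pi'b)\ne(a,b)$ and $A_{ab}=A_{\pi a,\pi'b}=1$.

The proof is in §8. We take $\eta=B^{-C_1}$ for a sufficiently large absolute integer constant $C_1$. Note that $m,R,\Lambda,T$ do not depend on $\eta$. Define

$$X=\sum_tA_t\otimes E_t,\qquad k=2N,\qquad J_0=\|X\|^2-\tau Nd,\qquad P(x)=I_N\otimes\Pi(x). \tag{11}$$

The rows of $X$ fall into $N$ *groups* of size $m$, and so do the columns. The marked rows are $*$ and $\circ$ in the first group.

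## 7. THE MATRIX: CORRECTNESS AND STABILITY

**Proof of Theorem 1.** A block of $X$ with tile $\mathbf e_0\mathbf e_0^T$ becomes $(\Pi(x)\mathbf e_0)(\Pi(x)\mathbf e_0)^T$ in $P(x)XP(x)$. Its diagonal entries at $0$ and $i$ are $\theta^2$ and $\theta^2x_i$. Together with §5, this proves (a). By (A1) and Proposition 3,

$$J(P(x),P(x))=J_0+2Nd\sum_j(8\theta q_j(x))^2,$$

which proves (b).

For (c), let $P,Q$ be arbitrary cluster projectors of rank $2N$. Subscripts $a,b$ denote groups, so $P_{aa'}$ and $X_{ab}$ are $m\times m$ blocks. Put

$$\rho=\frac1N\sum_aP_{aa},\qquad \sigma=\frac1N\sum_bQ_{bb}.$$

Both have trace 2. With $u,v,\Delta$ as in Proposition 3, the identity $\|P\|^2=\|Q\|^2=2N$ gives

$$\|P-I\otimes\rho\|^2=Nu,\qquad\|Q-I\otimes\sigma\|^2=Nv. \tag{12}$$

In particular, $0\le u,v\le2$. Expand

$$\operatorname{Tr}(X^TPXQ)=\sum_{a,a',b,b'}\operatorname{Tr}(X_{ab}^TP_{aa'}X_{a'b'}Q_{b'b})=W_1+W_2,$$

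where $W_1$ collects the terms with $(a,b)=(a',b')$. All terms are nonnegative. We first show that $W_2/(Nd)$ is small, and then that near the optimum it is small even compared with $\Delta$.

**Step 1: the main term.** Write $P_{aa}=\rho+(P_{aa}-\rho)$, and similarly for $Q_{bb}$. Since each $A_t$ is regular, the terms linear in the deviations vanish. Thus

$$W_1=Nd\,\Phi(\rho,\sigma)+\sum_{t,a,b}\left(A_t-\tfrac dN\mathbf 1\mathbf 1^T\right)_{ab}\operatorname{Tr}\left[E_t^T(P_{aa}-\rho)E_t(Q_{bb}-\sigma)\right].$$

By (A1), Eq.(12) and $\|E_t\|_2^2\le2$, each $t$ contributes at most $2\eta Nd\sqrt{uv}$ to the last sum. Hence

$$W_1\le Nd\,[\tau-\Delta+T\eta(u+v)]. \tag{13}$$

**Step 2: a global bound on $W_2$.** Let $\kappa=\eta^{-1/3}$. Split $P=P'+P''$, where $P''$ keeps the entries $f_if_{i'}$ whose two weights differ by a factor greater than $\kappa$. Split $Q$ in the same way.

An entry kept in $P''$ is at most $(f_i^2+f_{i'}^2)/\kappa$. Summing within each cluster shows that the entries of $P''$ total at most $2Nm/\kappa$. Every row of $X$ has at most $2Td$ ones, so every entry of $XQX^T$ is at most $2Td$. Therefore

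$$\operatorname{Tr}(X^TP''XQ)\le4TmNd/\kappa.$$

The same bound holds for $\operatorname{Tr}(X^TPXQ'')$.

An entry kept in $P'$ is at most $\kappa f_{i'}^2$, so $P'$ has row sums at most $\kappa$. Let $\hat P_{aa'}$ be the sum of the entries of $P'_{aa'}$. Then $\hat P/(\kappa m)$ is doubly substochastic, and hence is entrywise at most a convex combination of permutation matrices. The same holds for the analogous matrix $\hat Q/(\kappa m)$. By (A3), the contribution of $P',Q'$ to $W_2$ is at most

$$\sum_{(a,b)\ne(a',b')}\hat P_{aa'}\hat Q_{bb'}A_{ab}A_{a'b'}\le\kappa^2m^2\eta Nd .$$

Altogether, $W_2\le(8Tm+m^2)\eta^{1/3}Nd$.

We take $C\ge C_1$, so there is nothing to prove unless $J(P,Q)\le J_0+\eta$. Assume this from now on. Then $W_1+W_2\ge\tau Nd-\eta$, and Eq.(13) gives

$$\Delta\le\zeta:=(1+4T)\eta+(8Tm+m^2)\eta^{1/3}. \tag{14}$$

By the choice of $C_1$, we can make $\zeta$ smaller than any prescribed power of $1/B$.

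**Step 3: recovering a point $x$.** By Eq.(12), some group $a$ satisfies

$$\|P_{aa}-\rho\|^2+\sum_{a'\ne a}\|P_{aa'}\|^2\le u .$$

Restrict the columns of $F$ to this group, and let $\mu_1,\dots,\mu_k$ be their squared norms. The sum over $a'$ equals $\sum_c\mu_c(1-\mu_c)$. Keep the restrictions with $\mu_c>1/2$ and normalize them. They define a cluster projector $\Pi$ with

$$\|\Pi-P_{aa}\|^2=\sum_c\min(\mu_c,1-\mu_c)^2\le\sum_c\mu_c(1-\mu_c).$$

Consequently $\|\Pi-\rho\|^2\le2u$. Since $|\operatorname{Tr}\Pi-2|\le\sqrt{2mu}<1$, the rank of $\Pi$ is two.

Every test satisfies $|r(\Pi)|\le(1+\sqrt\Lambda)\sqrt\Delta$. Proposition 2 and Eq.(9) now give $x\in\Omega$ with

$$\max\{\nu(x),\ \|\rho-\Pi(x)\|,\ \|\sigma-\Pi(x)\|\}\le B^{O(1)}\sqrt\Delta, \tag{15}$$

where the exponent does not depend on $C_1$. By Eq.(14), all diagonal entries of $\rho$ and $\sigma$ are therefore at least $2\beta$, where $\beta=1/(8R)$.

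**Step 4: few groups are mixed.** Call a group *mixed* if some cluster meets both it and another group. Call a row $i$ *light* if $P_{ii}<\beta$, and *heavy* otherwise. By Eq.(12), there are at most $Nu/\beta^2$ light rows. Every mixed row group is of one of three kinds.

1. It contains a light row. There are at most $Nu/\beta^2$ such groups.

2. It contains a heavy row that shares a cluster with a heavy row of another group. The corresponding entry of $P$ is at least $\beta$ and lies outside the diagonal blocks. By Eq.(12), there are at most $Nu/\beta^2$ such groups.

3. Neither case holds. Then some cluster has heavy rows in this group, no heavy rows elsewhere, and a light row elsewhere. That light row determines the group, so the same bound applies.

Let $U,U'$ be the sets of mixed row and column groups. With $\omega=3/\beta^2$, we obtain $|U|\le\omega Nu$, and likewise $|U'|\le\omega Nv$.

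**Step 5: a local bound on $W_2$.** If $a\ne a'$ and $P_{aa'}\ne0$, then $a,a'\in U$. Since $\|P\|_2=1$, the entries of all these blocks total at most $m|U|$. Similarly, the entries of each $Q_{bb}$ total at most $m$. By (A2), the terms of $W_2$ with $a\ne a'$ and $b=b'$ sum to at most $m^2\eta d|U|$. Those with $a=a'$ and $b\ne b'$ sum to at most $m^2\eta d|U'|$.

The remaining nonzero terms involve only blocks in $U\times U'$. Let $X_0$ agree with $X$ on these blocks and vanish elsewhere. By (A1), these terms sum to at most

$$\operatorname{Tr}(X_0^TPX_0Q)\le\|X_0\|^2\le2T\left(\frac dN|U||U'|+\eta d\sqrt{|U||U'|}\right).$$

Using $uv\le\zeta(u+v)$, we find

$$W_2\le Nd\,(m^2\omega\eta+2T\omega^2\zeta+T\omega\eta)(u+v). \tag{16}$$

For large $C_1$, the coefficients of $Nd(u+v)$ in Eqs.(13,16) sum to at most $1/2$. Since $u+v\le\Delta$, it follows that

$$J(P,Q)-J_0=\tau Nd-W_1-W_2\ge Nd\,\Delta/2\ge0 .$$

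If $J(P,Q)\le J_0+\varepsilon$, then $N\Delta\le2\varepsilon$. By Eqs.(12,15), $\nu(x)\le B^{O(1)}\sqrt\varepsilon$ and

$$\|P-P(x)\|\le\sqrt{Nu}+\sqrt N\,\|\rho-\Pi(x)\|\le B^{O(1)}\sqrt\varepsilon .$$

The same holds for $Q$. This proves (c). □

## 8. THE PATTERN: REGULARITY AND RIGIDITY

We use two-source non-malleable extractors, introduced in [5]. Their connection with graphs that have no approximate symmetries is due to Goldreich and Wigderson [7]. We also need exact regularity and a bound for every pair of rows, and obtain both by deletion.

The following is a case of Li's theorem [11, Theorem 1.11]. There is $c>0$ such that, for all large $n$, a polynomial-time function $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^{\lfloor cn\rfloor}$ has this property. Let $a,b$ be independent, each of min-entropy at least $0.9n$. Let $\varphi,\psi$ be maps of $\{0,1\}^n$ to itself, at least one without fixed points. Then replacing the first component of

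$$\big(\mathrm{Ext}(a,b),\ \mathrm{Ext}(\varphi a,\psi b)\big)$$

by an independent uniform string changes the distribution by at most $2^{-cn}$ in total variation.

**Proof of Proposition 4.** Let $D$ be the least power of two with $D\ge40T^2/\eta$. Put

$$\delta=T/D,\qquad\gamma=(\eta/(100TD))^4.$$

Truncate the output of Ext to $\log_2D$ bits. For a suitable $M=2^n$ with $1/\gamma\le M\le\gamma^{-O(1)}$, this gives an $M\times M$ table of labels $\mathrm{lab}(a,b)\in\{1,\dots,D\}$ such that

$$\left|\Pr[\mathrm{lab}(a,b)\in I,\ \mathrm{lab}(\varphi a,\psi b)\in I']-\frac{|I|}D\Pr[\mathrm{lab}(\varphi a,\psi b)\in I']\right|\le\gamma. \tag{17}$$

Here $I,I'$ are any sets of labels, $\varphi,\psi$ are as above, and $(a,b)$ is uniform on any rectangle with both sides at least $\gamma M$. Taking $I'$ to be all labels shows that $I$ has frequency within $\gamma$ of $|I|/D$ on every such rectangle. Call a cell *active* if its label is at most $T$.

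**Deleting rows and columns.** Call a row *balanced* if every label $t\le T$ has frequency within $\gamma$ of $1/D$ in it. Applying Eq.(17) to each label and each sign of the deviation shows that fewer than $2T\gamma M$ rows are unbalanced. A balanced row has at most $2\delta M$ active cells.

Call a row *crowded* if it shares more than $3\delta^2M$ active columns with some other row that is balanced. Suppose there were at least $\gamma M$ crowded rows. Let $\varphi$ send each to such a partner, extend $\varphi$ without fixed points, and let $\psi$ be the identity. Eq.(17), applied to the crowded rows and all columns, would give $3\delta^2<2\delta^2+\gamma$. This is false.

Delete all unbalanced or crowded rows, and do the same for columns. Then delete further rows or columns to make the table square. Its order is $N\ge(1-3T\gamma)M$. In each remaining row and column, each label $t\le T$ occurs between $(1/D-4T\gamma)M$ and $(1/D+\gamma)M$ times.

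**Exact regularity.** Put $d=\lfloor(1/D-5T\gamma)M\rfloor$. Then $d\ge(1/D-6T\gamma)M\ge M/(2D)$. Regard the cells with label $t$ as the edges of a bipartite graph. By the max-flow min-cut theorem, it has a $d$-regular spanning subgraph if

$$e(U,U')\ge d\,(|U|+|U'|-N)$$

for all row sets $U$ and column sets $U'$, where $e$ counts the edges between them.

By symmetry, assume $|U|\le|U'|$. We may also assume $|U|+|U'|>N$. If $|U|<\gamma M$, then $U'$ omits fewer than $\gamma M$ columns. Each row of $U$ then has at least $d$ neighbors in $U'$, which suffices. Otherwise Eq.(17) gives

$$e(U,U')\ge(1/D-\gamma)|U||U'|\ge(1/D-\gamma)N\,(|U|+|U'|-N),$$

and $(1/D-\gamma)N\ge d$. Compute such a subgraph by maximum flow, and let $A_t$ be its matrix.

**Property (A1).** Let $Y$ be the indicator matrix of label $t$ in the original table, with $1/D$ subtracted from each entry. Its sum over any rectangle has absolute value at most $\gamma M^2$. Hence $|y^TYz|\le4\gamma M^2$ for $y,z\in[-1,1]^M$, and

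$$\|Y\|_2^4\le\sum_{a',b'}Y_{a'b'}\sum_{a,b}Y_{ab'}Y_{ab}Y_{a'b}\le4\gamma M^4 .$$

Passing to a submatrix does not increase the norm. Passing to $A_t$ removes at most $7T\gamma M$ ones from each row and column, and $|N/D-d|\le6T\gamma M$. Therefore

$$\left\|A_t-\tfrac dN\mathbf 1\mathbf 1^T\right\|_2\le\left((4\gamma)^{1/4}+13T\gamma\right)M\le\eta d .$$

**Property (A2).** The remaining rows are balanced and not crowded. Their inner products in $A$ are at most $3\delta^2M\le6T^2d/D\le\eta d$. The same holds for columns.

**Property (A3).** Extend $\pi,\pi'$ to the original table by the identity. Let $\varphi$ agree with $\pi$, except that it sends each fixed point $a$ to $a+1\bmod M$. This map has no fixed points and is at most two-to-one.

For a uniform cell $(a,b)$, the cell $(\varphi a,\pi'b)$ is therefore active with probability at most $2(\delta+\gamma)\le4\delta$. By Eq.(17), both cells are active with probability at most $5\delta^2$. So at most $5\delta^2M^2$ of the cells counted in (A3) have $\pi a\ne a$. The same argument applies to those with $\pi'b\ne b$. Since $Nd\ge M^2/(4D)$, the total is at most

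$$10\delta^2M^2\le40T^2Nd/D\le\eta Nd. \qquad\square$$

## 9. RELATED RESULTS

**Orthogonal NMF.** Pompili et al. [15] identify uni-orthogonal NMF with a weighted form of spherical K-means. Charikar and Hu [4] observe that the free weights prevent the argument of [6] from being a reduction to or from K-means, and they give constant-factor approximations for the 2-factor models. Corollary 1 goes beyond the failure of one argument: for the 3-factor model, it rules out every exact polynomial-time reduction unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$. Paul and Chen [14] prove uniqueness for symmetric orthogonal tri-factorizations with zero error under a rank condition. Theorem 2 concerns best approximations.

**Universality and hardness.** Universality theorems of this kind go back to Mnëv [13]. For NMF without orthogonality, Vavasis [18] proved NP-hardness, and Shitov's theorem [17] is the closest predecessor of Theorems 2 and 3.

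Maximizing the form $\Phi$ resembles computing a tensor spectral norm, which is NP-hard [8] and ∃ℝ-hard [12]. Subtracting squared residuals from a constant, repeated squaring, and using expanders to make copies agree are all standard devices. The additional difficulty in Eq.(1) is that the clustering is unrestricted, while the values to be distinguished can be doubly exponentially close. An inverse-polynomial error term is then of no use. Steps 4 and 5 of §7 supply an error term that vanishes together with $\Delta$.

## 10. SUMMARY

We have shown that bi-orthogonal tri-factorization of square 0/1 matrices simulates bounded systems of quadratic equations. Its minimizers realize, up to homeomorphism, every nonempty compact real algebraic set defined over the integers. Its decision problem is ∃ℝ-complete, and finding its optimal clusters is ∃ℝ-hard. These are worst-case results about exact optimization with a growing number of clusters. They do not address constant-factor approximation, fixed $k$, or the symmetric model $W\approx HSH^T$.
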